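\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cL}{\mathcal{L}}

\title{Competing with exact sufficient reasons\\ for decision trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how hard it is to find, for a decision tree with $s$ leaves, a $(1-\varepsilon)$-sufficient reason that is no larger than the smallest exact one. Under the Exponential Time Hypothesis, this task is neither polynomial-time solvable nor NP-hard: it takes time $2^{(4\pm o(1))^{\sqrt{\log_2 s}}}$.
\end{abstract}

\section{Introduction}

A common way to explain a decision of a classifier is to point at a few features of the input that are responsible for it. Let $\mathcal{M}\colon\{0,1\}^n\to\{0,1\}$ be a classifier and $x$ be its input. Keep the values of $x$ on a set $S$ of coordinates, and choose the other values uniformly at random. If the answer of $\mathcal{M}$ stays the same with probability at least $\delta$, then $S$ is called a \emph{$\delta$-sufficient reason} for $x$~\cite{waldchen}. For $\delta=1$ we speak of \emph{exact} sufficient reasons~\cite{shih}. We write $\opt_\delta$ for the least size of a $\delta$-sufficient reason. In this note, the classifier is a decision tree, $s$ is the number of its leaves, and $\log$ is the binary logarithm.

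Computing $\opt_1$ for decision trees is NP-hard, as shown by Barcel\'o et al.~\cite{barcelo}. It is a hitting set problem, so the greedy algorithm~\cite{johnson} finds an exact reason of size at most $(1+\ln s)\cdot\opt_1$. Arenas et al.~\cite{arenas} extended NP-hardness to every fixed $\delta\in(0,1)$.

For $\delta<1$, even rough approximation is hard. Kozachinskiy~\cite{koz} proved that, unless SAT has a quasi-polynomial algorithm, one cannot tell $\opt_{1-\varepsilon}\le n^\varepsilon$ from $\opt_\varepsilon\ge n-n^\varepsilon$ in polynomial time. This carried over to decision trees a theorem of W\"aldchen et al.~\cite{waldchen} on circuits. Efficient algorithms are known for other settings, such as linear models~\cite{subercaseaux}, or random inputs with the average size of a reason as a benchmark~\cite{blanc}. See~\cite{koriche} for a recent account.

The point of tolerating an error is to get explanations that are shorter than exact ones. Since we cannot get close to $\opt_{1-\varepsilon}$, it is natural to ask for less: \emph{can we find a $(1-\varepsilon)$-sufficient reason of size at most $\opt_1$?} In terms of hardness, this asks what remains of the theorem of~\cite{koz} under perfect completeness. That theorem gives no information here, because in its hard instances every exact reason has almost all coordinates. To our knowledge, the question has not been considered before.

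We determine the complexity of this task. First, it can be solved in time $2^{s^{o(1)}}$, with no loss in the size of the reason.

\begin{theorem}
\label{upper}
For all $\varepsilon\in(0,1)$ and $c>4$, some deterministic algorithm with running time $2^{O(c^{\sqrt{\log s}})}$ takes a decision tree with $s$ leaves and an input $x$, and returns a $(1-\varepsilon)$-sufficient reason for $x$ of size at most $\opt_1$.
\end{theorem}

Second, the constant $4$ is optimal under the Exponential Time Hypothesis (ETH). This remains true if we accept reasons that are much longer and much less precise.

\begin{theorem}
\label{lower}
Fix $\varepsilon\in(0,1)$. Given a decision tree with $s$ leaves, an input $x$ and a number $k$, consider the problem of deciding which of the following holds:
\begin{itemize}
\item $x$ has an exact sufficient reason of size at most $k$;
\item every $\varepsilon$-sufficient reason for $x$ has size greater than $Ck$.
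\end{itemize}
Under ETH, for all constants $C\ge1$ and $c\in(1,4)$, this problem cannot be solved in time $2^{O(c^{\sqrt{\log s}})}$. Moreover, unless SAT has a quasi-polynomial algorithm, it cannot be solved in polynomial time even for $C=(\log s)^\beta$, where $\beta>0$ is an absolute constant.
\end{theorem}

Theorem~\ref{upper}, applied with $1-\varepsilon$ in place of $\varepsilon$, solves this problem. So under ETH the problem is not in P, and it is not NP-hard either. Like the reduction in~\cite{koz}, ours turns a formula of size $w$ into a tree of size $2^{O(\log^2 w)}$. With perfect completeness, this blow-up is therefore unavoidable.

Subexponential algorithms also exist if the reason we compete with is only nearly exact, or if our own error has to be very small.

\begin{theorem}
\label{robust}
For all $\varepsilon,\gamma\in(0,1)$ there are $a,\theta>0$ such that one can find:
\begin{itemize}
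\item[(a)] in time $2^{O(s^\gamma)}$, a $(1-\varepsilon)$-sufficient reason of size at most $\opt_{1-s^{-a}}$;
\item[(b)] in time $2^{O(s^\gamma)}$, a $(1-2^{-s^\theta})$-sufficient reason of size at most $\opt_1$;
\item[(c)] in polynomial time, a $(1-\varepsilon)$-sufficient reason of size at most $\opt_{1-\eta}+s^\gamma$, where $\eta=2^{-s^\gamma}$.
\end{itemize}
\end{theorem}

This limits how far the theorem of~\cite{koz} can be strengthened. Replace its first case by $\opt_{1-\eta}\le n^\varepsilon$. If $\eta=s^{-\omega(1)}$, then by (a) the resulting problem is not NP-hard, unless ETH fails. If $\eta=2^{-n^\varepsilon}$ and $s=n^{O(1)}$, then by (c) it is solvable in polynomial time.

Section~\ref{prelim} fixes notation and lists the results that we use. Section~\ref{inter} derives Theorems~\ref{upper} and~\ref{lower} from the solution of one extremal problem about trees. That problem is solved in Section~\ref{extremal}, and Theorem~\ref{robust} is proved in Section~\ref{last}.

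\section{Preliminaries}
\label{prelim}

Each inner node of a decision tree $T$ queries a variable and has a $0$-child and a $1$-child. Each leaf is a $0$-leaf or a $1$-leaf, according to its output. By swapping children and outputs, we may assume that $x=(1,\ldots,1)$ and $T(x)=1$. We also assume that no path queries a variable twice, and that every variable occurs in $T$, so that $n<s$. All this is achieved by polynomial-time preprocessing which does not add leaves, and whose cost we omit. We take $s\ge2$ and, without loss of generality, take fixed parameters to be rational.

For a node $v$, let $V(v)$ be the set of variables queried on the way from the root to $v$. Let $Z(v)\subseteq V(v)$ consist of those that are answered with $0$. For a set $\cL$ of leaves, $V(\cL)$ and $Z(\cL)$ are the unions of these sets over $\cL$.

Let $A$ be a set of variables. The \emph{$A$-run} of $T$ is its computation on a random input in which the variables of $A$ are equal to $1$ and the others are independent and uniform. We can generate it from an infinite sequence of fair \emph{coins}, spending the next coin on each query outside $A$. The probability that the $A$-run visits $v$ is
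\begin{equation}
\label{prob}
P_A(v)=\begin{cases}2^{-|V(v)\setminus A|}&\text{if } Z(v)\cap A=\varnothing,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
Put $P_A(\cL)=\sum_{\ell\in\cL}P_A(\ell)$. The \emph{error} of $A$ is the probability that the $A$-run ends in a $0$-leaf. Thus, $A$ is a $\delta$-sufficient reason if and only if its error is at most $1-\delta$. By~\eqref{prob}, the error is computable in polynomial time.

\begin{proposition}[\cite{hoeffding}]
\label{hoe}
Let $X$ be the number of zeros among $m$ fair coins, and let $d>0$. Each of the events $X\ge m/2+d$ and $X\le m/2-d$ has probability at most $e^{-2d^2/m}$.
\end{proposition}

ETH says that, for some $\tau>0$, 3-SAT on $n$ variables has no algorithm with running time $O(2^{\tau n})$. By the sparsification lemma~\cite{ipz}, it implies that 3-SAT with $w$ clauses cannot be solved in time $2^{o(w)}$.

A \emph{constraint graph} over an alphabet $\Sigma$ is a loopless graph in which each edge $(u,v)$ carries a non-empty set of \emph{allowed} pairs from $\Sigma\times\Sigma$. Its \emph{value} is the largest fraction of edges that receive allowed pairs under a labeling of the vertices by letters of $\Sigma$.

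\begin{proposition}
\label{pcp}
A 3-CNF with $w$ clauses can be transformed into a regular constraint graph with $N\ge w$ vertices, whose value is $1$ if the formula is satisfiable and at most $\nu$ otherwise. This is possible with either of the following sets of parameters:
\begin{itemize}
\item[(a)] any constant $\nu>0$, constant $|\Sigma|$, $N\le w^{1+o(1)}$, and polynomial time;
\item[(b)] $\nu=2^{-\alpha r}$, $|\Sigma|\le 7^r$, and time $w^{O(r)}$, where $r\ge1$ is any integer and $\alpha>0$ is an absolute constant.
\end{itemize}
\end{proposition}

Part (a) is due to Moshkovitz and Raz~\cite{mr}; see also the statement in~\cite[Theorem 10]{manurangsi}. Part (b) is the PCP theorem followed by parallel repetition~\cite{raz}, in the form used in~\cite{feige}. These sources give biregular bipartite graphs, with $w^{1+o(1)}$ edges in case (a). To make such a graph regular, replace every vertex by as many copies as its degree, and every edge by the complete bipartite graph between the copies of its ends. The new number of vertices is twice the old number of edges. The value is unchanged, as one sees by choosing a random copy of each vertex. Finally, $N\ge w$ can be ensured by taking disjoint copies of the graph.

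\section{Intermediate problem}
\label{inter}

The reduction in~\cite{koz}, like an earlier one in~\cite{arenas}, uses a tree that selects a random constraint and then tests it. The selection is made by variables, and a reason might fix them. In~\cite{koz}, this is discouraged by lowering the acceptance probability of such reasons. With perfect completeness there is no such penalty, because every superset of an exact reason is exact. What protects the selection is only that a short reason cannot fix many variables.

This leads to a question in which the outputs of the leaves play no role. How many variables must be fixed to $1$ in order to confine the run of a tree to a few leaves?

\begin{theorem}
\label{confine}
Fix $\varepsilon\in(0,1)$.
\begin{itemize}
\item[(a)] There is a number $K=4^{(1+o(1))\sqrt{\log s}}$, computable in time polynomial in $s$, with the following property. Every decision tree with at most $s$ leaves has a set $A$ of variables and a set $\cL$ of leaves such that
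\[P_A(\cL)\ge1-\varepsilon\qquad\text{and}\qquad |A|,\ |\cL|,\ |V(\cL)|\le K.\]
\item[(b)] For every large enough $K$, there is a decision tree $U_K$ with at most $2^{(1/4+o(1))\log^2K}$ leaves in which $P_A(\cL)\le\varepsilon$ whenever $|A|,|\cL|\le K$. It can be constructed in time polynomial in its size.
\end{itemize}
\end{theorem}

The two parts match, since $s=2^{(\log^2K)/4}$ is equivalent to $K=4^{\sqrt{\log s}}$. We postpone their proofs to Section~\ref{extremal}. Here we show that (a) gives the algorithm and (b) gives the lower bound.

\bigskip

\textbf{The algorithm.} Let $M,D$ be positive integers. Call a $\delta$-sufficient reason $R$ \emph{$(M,D)$-simple} if there are a set $B$ of variables and a set $\cL$ of $1$-leaves such that
\[P_B(\cL)\ge\delta,\qquad|\cL|\le M,\qquad|V(\cL)\setminus R|\le D.\]
Such an $R$ may be far too large to guess. We guess $\cL$ instead.

\begin{lemma}
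\label{search}
Given $T,\delta,M,D$, one can find in time $s^{O(M)}$ a $\delta$-sufficient reason whose size is at most $|R|+D$ for every $(M,D)$-simple $\delta$-sufficient reason $R$. In time $s^{O(M+D)}$, the bound can be improved to $|R|$.
\end{lemma}

\begin{proof}
The first algorithm lists the set of all variables and the sets $V(\cL)\setminus Z(\cL)$ for all sets $\cL$ of at most $M$ leaves. The second one also lists every set whose symmetric difference with one of these has size at most $2D$. Both return a smallest $\delta$-sufficient reason on the list. As $n<s$, the running times are as stated.

Take a simple $R$ with its $B$ and $\cL$. We may remove from $\cL$ all leaves with $P_B(\ell)=0$. Then $Z(\cL)$ is disjoint from $B$. Let $S=V(\cL)\setminus Z(\cL)$. For every $\ell\in\cL$, the set $Z(\ell)$ is disjoint from $S$, and
\[V(\ell)\setminus S=V(\ell)\cap Z(\cL)\subseteq V(\ell)\setminus B.\]
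By~\eqref{prob}, we get $P_S(\ell)\ge P_B(\ell)$. Hence $P_S(\cL)\ge\delta$, and $S$ is a $\delta$-sufficient reason. Also, $|S\setminus R|\le D$, which proves the first claim.

If $|S|\le|R|$, the second claim follows as well. Otherwise, $|R\setminus S|<|S\setminus R|\le D$. In this case, $R$ itself is on the list of the second algorithm.
\end{proof}

\begin{proof}[Theorem~\ref{confine}(a) $\implies$ Theorem~\ref{upper}]
Let $R$ be a smallest exact sufficient reason. Obtain a tree $T_R$ from $T$ by replacing every node that queries a variable of $R$ with its $1$-subtree. The leaves of $T_R$ are the leaves $\ell$ of $T$ with $P_R(\ell)>0$. Since $R$ is exact, all of them are $1$-leaves.

Apply Theorem~\ref{confine}(a) to $T_R$, obtaining $A$ and $\cL$. The $A$-run of $T_R$ ends in the same leaf as the $(A\cup R)$-run of $T$. The variables queried in $T_R$ on the way to $\ell$ form the set $V(\ell)\setminus R$, where $V$ refers to $T$. So $B=A\cup R$ and $\cL$ show that $R$ is $(K,K)$-simple for $\delta=1-\varepsilon$. Lemma~\ref{search} finds a $(1-\varepsilon)$-sufficient reason of size at most $|R|$ in time $2^{O(K\log s)}$. For $c>4$, we have $K\log s=O(c^{\sqrt{\log s}})$.
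\end{proof}

\bigskip

\textbf{The reduction.} We represent a bit by a conjunction of variables, an idea of W\"aldchen et al.~\cite{waldchen}. From a short reason we extract short lists of labels, as is standard in reductions to covering problems~\cite{ly}. The new ingredient is the use of $U_K$ to protect the choice of a constraint.

\begin{proof}[Theorem~\ref{confine}(b) $\implies$ Theorem~\ref{lower}]
Let $C\ge1$ and $\nu=(\varepsilon/(24C))^3$. Take a regular constraint graph over $\Sigma$ with $N$ vertices and $m$ edges, where $N$ is large. Put
\[g=2\lceil\log(2|\Sigma|/\nu)\rceil,\qquad k=gN,\qquad K=\lfloor Ck\rfloor.\]
For each vertex $u$ and each $a\in\Sigma$, introduce a block $X_{u,a}$ of $g$ variables. A block is \emph{on} if all its variables are equal to $1$. For an edge $e=(u,v)$, let $T_e$ be the tree that finds out which of the $2|\Sigma|$ blocks of $u$ and $v$ are on, reading each block up to its first $0$. It outputs $1$ if and only if $X_{u,a}$ and $X_{v,b}$ are both on for some allowed pair $(a,b)$. It has $(g+1)^{2|\Sigma|}$ leaves.

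Fix a map from $\{0,1\}^{\lceil\log m\rceil}$ to the edges under which each edge has at most two preimages. The tree $T$ works in three steps.
\begin{itemize}
\item It runs, on new variables, the tree $U_K$ given by Theorem~\ref{confine}(b) for $\varepsilon/3$.
\item Having reached a leaf $\ell$ of $U_K$, it queries a set $Y_\ell$ of $\lceil\log m\rceil$ new variables and maps the answers to an edge $e$. The sets $Y_\ell$ are pairwise disjoint.
\item It runs $T_e$ and returns its output.
\end{itemize}
The input $x$ consists of ones, so $T(x)=1$. The tree $T$ can be built in time polynomial in its size and in the size of the graph. Its number of leaves satisfies
\begin{equation}
\label{size}
\log s\le(1/4+o(1))\log^2K+\log(2m)+2|\Sigma|\log(g+1).
\end{equation}

Suppose that the graph has value $1$, attained by a labeling $\phi$. The union of the blocks $X_{u,\phi(u)}$ has size $k$. Once it is fixed to ones, every $T_e$ outputs $1$. So this union is an exact sufficient reason.

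Suppose now that the value is at most $\nu$. Take any set $S$ of at most $K$ variables. We show that the $S$-run of $T$ outputs $1$ with probability less than $\varepsilon$.

Let the \emph{list} $\Lambda(u)$ consist of the letters $a$ with $|S\cap X_{u,a}|\ge g/2$. The lists have total size at most $2CN$. Put $\lambda=\nu^{-1/3}$. Call an edge $(u,v)$ \emph{exceptional} in either of two cases:
\begin{itemize}
\item $\Lambda(u)$ or $\Lambda(v)$ has more than $\lambda$ letters;
\item both have at most $\lambda$ letters, and $\Lambda(u)\times\Lambda(v)$ contains an allowed pair.
\end{itemize}
At most $2CN/\lambda$ vertices have lists longer than $\lambda$. By regularity, the first case covers at most a fraction $4C/\lambda$ of the edges. Next, label each vertex independently by a random letter from its list, or arbitrarily if the list is empty. An edge of the second kind gets an allowed pair with probability at least $\lambda^{-2}$. So the second case covers at most a fraction $\lambda^2\nu$ of the edges.

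If $e$ is not exceptional, then $T_e$ can output $1$ only when one of its blocks $X_{u,a}$ with $a\notin\Lambda(u)$ is on. In the $S$-run, this has probability at most $2|\Sigma|\cdot2^{-g/2}\le\nu$. Thus, for a uniformly random edge $e$, the $S$-run of $T_e$ outputs $1$ with probability at most
\[4C/\lambda+\lambda^2\nu+\nu\le6C\nu^{1/3}=\varepsilon/4.\]

Let $\cL$ be the set of leaves $\ell$ of $U_K$ for which $Y_\ell$ meets $S$. Since the sets $Y_\ell$ are disjoint, $|\cL|\le K$. Hence the first step ends in $\cL$ with probability at most $\varepsilon/3$. If it ends in any other leaf, the second step selects each edge with probability at most $2/m$, independently of the variables in the blocks. Altogether, $T$ outputs $1$ with probability at most $\varepsilon/3+2\cdot\varepsilon/4<\varepsilon$.

It is left to choose the parameters. Start with a 3-CNF with $w$ clauses. For constant $C$, use Proposition~\ref{pcp}(a). Then $g$ and $|\Sigma|$ are constants, $m\le w^{O(1)}$ and $K\le w^{1+o(1)}$. By~\eqref{size}, $\sqrt{\log s}\le(1/2+o(1))\log w$. For $c\in(1,4)$, this gives
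\[c^{\sqrt{\log s}}\le w^{(\log c)/2+o(1)}=o(w).\]
The reduction takes quasi-polynomial time. So an algorithm with running time $2^{O(c^{\sqrt{\log s}})}$ would decide satisfiability in time $2^{o(w)}$, contrary to ETH.

For the second statement, use Proposition~\ref{pcp}(b) with $r=\lceil\log\log w\rceil$. This corresponds to $C=(\varepsilon/24)2^{\alpha r/3}\ge(\varepsilon/24)(\log w)^{\alpha/3}$. Now $\log K$ and $\log m$ are $O(\log w\log\log w)$, while $|\Sigma|=O((\log w)^{2.81})$ and $g=O(\log\log w)$. For large $w$, inequality~\eqref{size} gives $\log s\le\log^3w$, and therefore $C\ge(\log s)^{\alpha/10}$. A polynomial-time algorithm for $\beta=\alpha/10$ would thus solve 3-SAT in quasi-polynomial time.
\end{proof}

\section{Proof of Theorem~\ref{confine}}
\label{extremal}

\textbf{Confining an arbitrary tree.} We use a random restriction. It is well known that decision trees shrink under the usual random restrictions; see~\cite[Theorem 2]{rossman}. Here, however, variables may be fixed to one value only, as in zero-fixing sources~\cite{cs}, and every fixed variable has a cost. So we build the restriction while exploring the tree. The number of explored branches can double in each round, and to compensate we double the probability of leaving a variable free.

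Let $f$ be the least positive integer such that
\begin{equation}
\label{choice}
\frac{f(f-1)}{4}-\sqrt{\frac{f^3}{\varepsilon}}\ \ge\ \log\frac{12s}{\varepsilon}.
\end{equation}
Then $f=(2+o(1))\sqrt{\log s}$, so $K=f2^f$ is of the required form. Put $q_i=2^{i-f}$ for $i=1,\ldots,f$. Give every variable $y$ an independent uniform number $\rho_y\in[0,1]$.

Initially, all variables are \emph{undecided} and $\cL$ is empty. The following process declares some variables \emph{fixed} or \emph{free}, and never changes these decisions. It also defines nodes $v_\sigma$ for some binary words $\sigma$ of length at most $f$. For the empty word, $v_\sigma$ is the root.

There are $f$ rounds. In round $i$, we go in lexicographic order over the words $\sigma$ of length $i-1$ for which $v_\sigma$ is defined. For each of them, we make a \emph{scan}. It starts at $v_\sigma$ and repeats these steps.
\begin{itemize}
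\item If the current node is a leaf, add it to $\cL$ and stop. Otherwise, let $y$ be its variable.
\item If $y$ is undecided, declare it free when $\rho_y\le q_i$, and fixed when $\rho_y>q_i$.
\item If $y$ is fixed, move to the $1$-child. If $y$ is free, define $v_{\sigma0}$ and $v_{\sigma1}$ to be the $0$-child and the $1$-child of the current node, and stop.
\end{itemize}
Let $A$ be the final set of fixed variables, and let $Q$ be the number of decided variables. All variables in $A$ and in $V(\cL)$ are decided. Each scan adds at most one leaf to $\cL$, so $|\cL|<2^f\le K$.

Let $X$ be the fraction of words $\sigma\in\{0,1\}^f$ for which $v_\sigma$ is defined. An $A$-run whose first $f$ coins form the word $\sigma$ follows the scans made for the prefixes of $\sigma$. If $v_\sigma$ is undefined, then one of these scans stopped at a leaf, and the run ends in $\cL$. Hence $P_A(\cL)\ge1-X$. It is therefore enough to find an outcome of the process with $Q\le K$ and $X\le\varepsilon$.

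We first bound $Q$. A number $\rho_y$ is not inspected before $y$ is decided. So, whatever the history is, a variable decided in round $i$ becomes free with probability $q_i$, and this ends the scan. Consequently, a scan in round $i$ decides at most $1/q_i$ variables in expectation. There are at most $2^{i-1}$ such scans, which gives
\[\mathbb{E}Q\le\sum_{i=1}^f2^{i-1}\cdot2^{f-i}=K/2.\]

We now bound $X$. Fix a word $\sigma\in\{0,1\}^f$, let $i_1<\ldots<i_z$ be the positions of its zeros, and put $W(\sigma)=\sum_{j=1}^z(f-i_j)$. Fix also a node $v$. We can have $v_\sigma=v$ only if $|Z(v)|=z$. In that case, let $y_1,\ldots,y_z$ be the variables of $Z(v)$ in the order of the path to $v$. They are distinct and depend only on $v$. If $v_\sigma=v$, then $y_j$ stopped a scan in round $i_j$. It was thus declared free in that round or earlier, possibly in another branch of the tree. Since $q_1\le\ldots\le q_f$, we have $\rho_{y_j}\le q_{i_j}$ in any case. Hence $\Pr[v_\sigma=v]\le q_{i_1}\cdots q_{i_z}=2^{-W(\sigma)}$. The tree has fewer than $2s$ nodes, so
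\begin{equation}
\label{survive}
\Pr[v_\sigma\text{ is defined}]\le2s\cdot2^{-W(\sigma)}.
\end{equation}

For a uniformly random $\sigma$, the quantity $W(\sigma)$ has mean $f(f-1)/4$ and variance $\frac14\sum_{j<f}j^2\le f^3/12$. By Chebyshev's inequality and~\eqref{choice}, all but a fraction $\varepsilon/12$ of the words satisfy $W(\sigma)\ge\log(12s/\varepsilon)$. For these words, the right-hand side of~\eqref{survive} is at most $\varepsilon/6$. Therefore $\mathbb{E}X\le\varepsilon/12+\varepsilon/6=\varepsilon/4$.

By Markov's inequality, $\Pr[Q>K]\le1/2$ and $\Pr[X>\varepsilon]\le1/4$. Some outcome avoids both events, and part (a) follows.

\bigskip

\textbf{Construction of $U_K$.} Put
\[b=\lceil\log K\rceil,\qquad d=\lceil b^{2/3}\rceil,\qquad h=\lceil b/2\rceil+d.\]
These numbers satisfy
\begin{equation}
\label{slack}
K\cdot2^{d-2h}\le2^{-d}.
\end{equation}
All inner nodes of $U_K$ query different variables. Some nodes are called \emph{hubs}, and each hub has a level between $0$ and $h$. The root is the hub of level $0$. A hub of level $j<h$ is the first node of a \emph{chain} of $d+4^{h-j}$ inner nodes, in which each next node is the $1$-child of the previous one. The $1$-child of the last node is a leaf, which we call \emph{early}. The $0$-children of the nodes of the chain are hubs of level $j+1$. Hubs of level $h$ are leaves.

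Since $h=(1/2+o(1))\log K$, the number of leaves is at most
\[\prod_{j=0}^{h-1}(1+d+4^{h-j})\le(d+2)^h\cdot2^{h(h+1)}=2^{(1/4+o(1))\log^2K}.\]

The chains get shorter for the following reason. A run spends about $2j$ coins to reach level $j$, so it is spread over about $4^j$ chains. A set of $K$ variables can then afford only about $K/4^j$ variables per chain.

To make this precise, take $A$ and $\cL$ of size at most $K$. Call a hub $v$ of level $j$ \emph{heavy} if $P_A(v)>2^{d-2j}$. Call a hub of level $j<h$ \emph{damaged} if more than $4^{h-j}$ variables of its chain are in $A$. If the $A$-run ends in $\cL$, then one of the following four events takes place.
\begin{itemize}
\item \emph{The run visits a heavy hub.} Suppose that this hub has level $j$. The path to it has exactly $j$ zeros and, by~\eqref{prob}, uses fewer than $2j-d$ coins. So $2j>d$, and there are at least $j$ zeros among the first $2j-d$ coins. By Proposition~\ref{hoe}, this has probability at most $e^{-d^2/(4h)}$. Summing over $j=1,\ldots,h$ gives $he^{-d^2/(4h)}$.

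\item \emph{The run visits a damaged hub that is not heavy.} Different chains have no common variables, so at most $K4^{j-h}$ hubs of level $j$ are damaged. Those that are not heavy have total probability at most $K4^{j-h}\cdot2^{d-2j}\le2^{-d}$, by~\eqref{slack}. Summing over the levels gives $h2^{-d}$.

\item \emph{The run ends in the early leaf of an undamaged hub.} The chain of such a hub has at least $d$ variables outside $A$. Once the run is at the hub, it gets to the end of the chain with probability at most $2^{-d}$. The run visits at most one hub of each level, so this event has probability at most $h2^{-d}$.

\item \emph{The run ends in a hub of level $h$ that belongs to $\cL$ and is not heavy.} This has probability at most $K2^{d-2h}\le2^{-d}$.
\end{itemize}
In total,
\[P_A(\cL)\le he^{-d^2/(4h)}+(2h+1)2^{-d}.\]
As $h=O(b)$ and $d\ge b^{2/3}$, this tends to $0$ when $K$ grows. Part (b) is proved.

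\section{Proof of Theorem~\ref{robust}}
\label{last}

If $R$ is not exact, the $R$-run can reach $0$-leaves, and we have to keep them out of $\cL$. When the error of $R$ is small, the paths to these leaves have many variables outside $R$. A random restriction with a single density suffices to avoid such paths.

\begin{lemma}
\label{density}
Let $h\ge1$ be an integer and $\varepsilon\in(0,1)$; both may depend on $s$. Put
\[p=(4s)^{-1/h},\quad t=\Big\lceil\frac2p\ln\frac{4s}{\varepsilon}\Big\rceil,\quad f=4h+\Big\lceil8\ln\frac2\varepsilon\Big\rceil,\quad M=\sum_{z<h}\binom fz.\]
Then every set $R$ with error less than $2^{-t}$ is an $(M,Mt)$-simple $(1-\varepsilon)$-sufficient reason.
\end{lemma}

\begin{proof}
The set $R$ is $(1-\varepsilon)$-sufficient because $2^{-t}\le\varepsilon$. Put each variable outside $R$ into a set $F$ independently with probability $p$. Let $B$ be the complement of $F$. Call a leaf $\ell$ \emph{reachable} if $Z(\ell)\subseteq F$, and \emph{long} if $|V(\ell)\setminus R|>t$.

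The probability that some leaf with $|Z(\ell)|\ge h$ is reachable is at most $sp^h=1/4$. For a long leaf $\ell$, we have
\[\mathbb{E}P_B(\ell)\le\mathbb{E}\,2^{-|V(\ell)\cap F|}=(1-p/2)^{|V(\ell)\setminus R|}\le e^{-pt/2}\le\frac{\varepsilon}{4s}.\]
By Markov's inequality, the sum of $P_B(\ell)$ over the long leaves exceeds $\varepsilon/2$ with probability at most $1/2$. So we can choose $F$ for which this sum is at most $\varepsilon/2$ and all reachable leaves have $|Z(\ell)|<h$.

Let $\cL$ consist of the reachable leaves that are not long and satisfy $|V(\ell)\cap F|\le f$. If the $B$-run spends more than $f$ coins, then fewer than $h\le f/4$ of the first $f$ coins are zeros. By Proposition~\ref{hoe}, this has probability at most $e^{-f/8}\le\varepsilon/2$. Hence $P_B(\cL)\ge1-\varepsilon$.

For each $\ell\in\cL$, take the sequence of coins that leads the $B$-run to $\ell$, and pad it with ones to length $f$. The resulting word determines $\ell$ and has fewer than $h$ zeros. So $|\cL|\le M$, and consequently $|V(\cL)\setminus R|\le Mt$.

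Finally, for $\ell\in\cL$ the set $Z(\ell)$ is disjoint from $R$, and $|V(\ell)\setminus R|\le t$. By~\eqref{prob}, $P_R(\ell)\ge2^{-t}$. This exceeds the error of $R$, so $\ell$ is a $1$-leaf.
\end{proof}

We now combine Lemmas~\ref{search} and~\ref{density}, using the bounds $M\le2^f$ and $M\le(f+1)^h$. The hidden constants depend on the fixed parameters of the theorem.

For (a), take $h=\lceil(\gamma/8)\log(4s)\rceil$. Then $1/p\le2^{8/\gamma}$, so $t<a\log s$ for some constant $a$. Thus Lemma~\ref{density} applies to every $(1-s^{-a})$-sufficient reason. We have $M\le2^f=O(s^{\gamma/2})$, and the second algorithm of Lemma~\ref{search} runs in time $s^{O(Mt)}\le2^{O(s^\gamma)}$.

For (b), take $h=\lceil4/\gamma\rceil$ and $\theta=\gamma/(4h+4)$. Apply Lemma~\ref{density} to a smallest exact reason, with $2^{-\lceil s^\theta\rceil}$ in the role of $\varepsilon$. Then $f=O(s^\theta)$, $M=O(s^{\theta h})$ and $t=O(s^{\gamma/4+\theta})$. Hence $Mt=O(s^{\gamma/2})$, and the second algorithm again runs in time $2^{O(s^\gamma)}$.

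For (c), take $h=\lceil2/\gamma\rceil$. Then $M=O(1)$ and $t=O(s^{\gamma/2}\log s)$, so $t\le Mt<s^\gamma$ for all large $s$. For such $s$, Lemma~\ref{density} applies to every reason with error at most $2^{-s^\gamma}$. The first algorithm of Lemma~\ref{search} runs in polynomial time and exceeds the size of any such reason by at most $s^\gamma$. The finitely many remaining values of $s$ are handled by exhaustive search.

\end{document}
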